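\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\rx}{\mathrm{x}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rz}{\mathrm{z}}
\newcommand{\rg}{\mathrm{g}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Hr}{H_{\mathrm{res}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}{\triangleq}

\title{An Exact Identity Relating Directed Information, Lyapunov Exponents and Dimension in Stationary Closed-Loop Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the balance of directed information in a stationary ergodic feedback loop. The plant is finite-dimensional and nonlinear, with a bounded, H\"older continuous Jacobian, and its state has a finite logarithmic moment. The feedback may be any causal measurable law, deterministic or random, that learns about the disturbance only through the state. We prove that the directed information rate from state to control equals the information rate between disturbance and control, plus $\sum_i\gamma_i\lambda_i$, minus the entropy rate left in the state when all plant inputs are known. The $\lambda_i$ are the positive Lyapunov exponents of the plant. Each $\gamma_i$ is a difference of conditional information dimensions and lies between zero and the multiplicity of $\lambda_i$. No hyperbolicity, invertibility or density is assumed. The identity is a closed-loop counterpart of the Ledrappier--Young formula. If the state has a suitable conditional density and the information involved is finite, each $\gamma_i$ equals the multiplicity. Under such conditions we obtain an exact Bode formula for nonlinear plants, and Pesin's formula for maps that switch among smooth maps according to a measurable partition of finite entropy.
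\end{abstract}

\section{Introduction}\label{sec:intro}
Directed information, due to Massey~\cite{massey90}, is the standard measure of what a feedback link carries. It governs the capacity of channels with feedback and the trade-off between data rate and control cost, for linear plants~\cite{koshas19} and for nonlinear ones~\cite{atay26}. For two random sequences\footnote{Signals are set in upright type. We write $\rx_s^t$ for $\rx(s),\ldots,\rx(t)$, $\rx^t$ for the whole past $\rx_{-\infty}^t$, and $\rx$ for the two-sided sequence. Logarithms are to base 2.} it is given by
\begin{align*}
I(\rx_1^k\to\ru_1^k)\eq\sum_{t=1}^k I(\ru(t);\rx_1^t|\ru_1^{t-1}).
\end{align*}

Derpich, Silva and {\O}stergaard showed that this quantity obeys a conservation law~\cite[Theorem~1]{dersil13}. Let $\rx$ be the state of a plant that starts at time 1 and is driven by a control $\ru$ and a disturbance $\rw$. If the randomness in the feedback path is independent of $(\rx(1),\rw)$, their law reads
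\begin{align}\label{eq:dso}
I(\rx_1^k\to\ru_1^k)=I(\rx(1),\rw_1^k;\ru_1^k)=I(\rw_1^k;\ru_1^k)+I(\rx(1);\ru_1^k|\rw_1^k).
\end{align}
The first term on the right is what the controller learns about the disturbance. The second looks like a transient, but it can grow linearly in $k$, and this growth is the source of the classical limitations of feedback. For a linear plant with poles $z_i$, stabilized over a channel with input $\mathrm v$ and output $\mathrm y$, Martins and Dahleh~\cite{mardah05,mardah08} bounded a term of this kind. Under conditions on the channel and the decoder, they obtained the inequality between rates
\begin{align}\label{eq:md}
\bar I(\mathrm v\to\mathrm y)-\bar I(\rw;\ru)\geq\sum\nolimits_i\max\{0,\log|z_i|\}.
\end{align}
In linear Gaussian loops the right-hand side is Bode's sensitivity integral~\cite{elia04}. The results of~\cite{dersil13} carry the information-theoretic part of this argument over to arbitrary causal blocks, but leave the initial-state term unevaluated.

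For nonlinear plants, several partial evaluations are known. Entropy versions of Bode's integral have been given for systems with fading memory~\cite{zanigl03} and for the stabilization of an equilibrium~\cite{mehvai08}. Y\"uksel~\cite{yuksel16} and Garcia, Kawan and Y\"uksel~\cite{garkaw21} bounded the necessary channel capacity below by the mean of $\log|\det Df|$, where $Df$ is the Jacobian of the plant. In that bound, stable directions cancel unstable ones. The closest control-theoretic work is that of Kawan~\cite{kawan20}. He bounded the data rate needed to make a uniformly hyperbolic set invariant from below, by an infimum over invariant measures of the sum of the positive Lyapunov exponents minus a conditional entropy. The idea of subtracting that entropy comes from his work and from the theory of escape rates on which it builds.

Without feedback, exact answers have long been available. The entropy of a smooth map is at most the sum of its positive exponents~\cite{ruelle78}, with equality for smooth invariant measures~\cite{pesin77,mane81}. For an arbitrary ergodic measure of a $C^2$ diffeomorphism, Ledrappier and Young~\cite{ledyou85} proved that
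\begin{align}\label{eq:ly}
\text{entropy}=\sum\nolimits_{\lambda_i>0}\gamma_i\lambda_i,
\end{align}
where $\gamma_i$ is the dimension of the measure in the direction of the exponent $\lambda_i$. There are versions for random maps~\cite{ledyou88} and for affine iterated function systems~\cite{feng23}. The latter are closely related, by time reversal, to expanding linear plants with finitely many control values. These results do not evaluate the directed information in a general loop. Treating the plant as a random map means conditioning on the entire control sequence, which erases the information to be measured. Treating the whole loop as one smooth map excludes quantizers and codes, and yields the exponents of the closed loop rather than those of the plant.

In this paper we prove that, for stationary ergodic loops around a smooth plant (Assumptions A1--A3 below), the steady-state form of~\eqref{eq:dso} is
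\begin{align}\label{eq:preview}
\bar I(\rx\to\ru)=\bar I(\rw;\ru)+\sum\nolimits_{\lambda_i>0}\gamma_i\lambda_i-\Hr .
\end{align}
Here the $\gamma_i$ are partial information dimensions of the state given the disturbance and the \emph{past} controls, and $\Hr$ is the entropy rate of the state given all inputs. The feedback law need only be measurable. We then bound the dimension of the posterior law of the state in terms of the $\gamma_i$, and show that they take their largest possible values under density and finiteness conditions. Bode's integral, Pesin's formula and an information-dimension version of~\eqref{eq:ly} are special cases of~\eqref{eq:preview}.

The proofs borrow Lyapunov norms from Pesin~\cite{pesin77}, partitions of variable size and a volume estimate from Ma\~n\'e~\cite{mane81}, and the splitting of entropy by exponents from Ledrappier and Young~\cite{ledyou85}. Exponentially fine resolutions were used earlier in~\cite{thieul92,benrod24}. The new step is to replace invariant manifolds and their conditional measures by the mutual information between a measurement of the remote past and the next output of the loop. This quantity is well defined for any feedback law.

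Section~\ref{sec:prelim} describes the system and defines the rates and dimensions. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:apps} discusses two applications, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{System Description}
The plant is
\begin{align}\label{eq:plant}
\rx(t+1)=f(\rx(t),\ru(t),\rw(t)),\qquad t\in\mathbb Z .
\end{align}
The state lies in $\mathbb R^n$ or in the torus $\mathbb R^n/\mathbb Z^n$, and $|\cdot|$ is the Euclidean norm. The control $\ru(t)$ and the disturbance $\rw(t)$ take values in Polish spaces, and either may be constant. The following assumptions hold throughout.
\begin{itemize}
\item[A1.] The map $f$ is measurable, and differentiable in the state. For some $L\geq1$ and $\alpha\in(0,1]$, its Jacobian satisfies $\|Df(x,u,w)\|\leq L$ and $\|Df(x,u,w)-Df(x',u,w)\|\leq L|x-x'|^\alpha$ for all $x,x',u,w$.
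\item[A2.] The process $(\rx,\ru,\rw)$ is stationary and ergodic, and $\mathrm E\log(1+|\rx(0)|)<\infty$.
\item[A3.] The Markov chain $\ru(t)\leftrightarrow(\rx^t,\ru^{t-1})\leftrightarrow\rw$ holds.
\end{itemize}
Assumption A3 plays the role of the independence condition in~\eqref{eq:dso}. It holds if $\ru(t)$ is a measurable function of $\rx^t$, $\ru^{t-1}$ and a noise sample independent of $(\rx^t,\ru^{t-1},\rw)$. The signal $\ru$ may include components that $f$ ignores, such as sensor readings or channel outputs. If the signals are bounded vectors, any $C^2$ plant satisfies A1 after a modification outside a compact set.

The \emph{Lyapunov exponents of the plant} are those of the products of the matrices
\begin{align*}
A_t\eq Df(\rx(t),\ru(t),\rw(t)).
\end{align*}
The feedback law is not differentiated, and $A_t$ may be singular. Let $\lambda_1>\cdots>\lambda_r$ be the distinct positive exponents, with multiplicities $d_1,\ldots,d_r$, and put $\Lambda\eq\sum_{i=1}^rd_i\lambda_i$. The case $r=0$ is allowed. Let $d_{r+1}\geq0$ be the multiplicity of $\lambda_{r+1}\eq0$. Fix a finite $\mu>0$ such that all negative exponents are at most $\lambda_{r+2}\eq-\mu$, and set $\lambda_0\eq\infty$.

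\subsection{Information Rates and Dimensions in Steady State}
In a loop with no starting time, it is natural to define rates by conditioning on the infinite past, as in~\cite{pinske64}:
\begin{align*}
\bar I(\rx\to\ru)\eq I(\ru(0);\rx^0|\ru^{-1}),\qquad
\bar I(\rw;\ru)\eq I(\ru(0);\rw|\ru^{-1}).
\end{align*}
Let $\F_t\eq\sigma(\ru^{t-1},\rw)$. By A3 and the chain rule,
\begin{align}\label{eq:Delta}
\bar I(\rx\to\ru)=I(\ru(0);\rx^0,\rw|\ru^{-1})=\bar I(\rw;\ru)+\Delta,\qquad \Delta\eq I(\ru(0);\rx^0|\F_0).
\end{align}
Thus $\Delta$ is the part of the flow that the disturbance does not account for.

For $j\geq0$, let $[x]_j$ be the half-open dyadic cube of side $2^{-\lfloor j\rfloor}$ that contains $x$. We call it a \emph{cell of level} $\lfloor j\rfloor$. By A2, $H([\rx(0)]_j)<\infty$. Let $\Gamma_j$ be the union of the faces of the cells of level $j$, and define
\begin{align*}
p(j,\sigma)\eq n\Pr\{\operatorname{dist}(\rx(0),\Gamma_j)\leq2^{-\sigma}\}.
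\end{align*}
We place the origin of the grid so that
\begin{align}\label{eq:generic}
\sum\nolimits_{j\in\mathbb N}p(j,cj)<\infty\qquad\text{for every }c>1 .
\end{align}
Almost every origin has this property, since the average of $p(j,cj)$ over origins in the unit cube is at most $2n^22^{-(c-1)j}$. The sets $\Gamma_j$ increase with $j$, so~\eqref{eq:generic} also implies that $p(j,\sigma)\to p(j,\infty)=0$ as $\sigma\to\infty$.

\begin{defn}[Residual Entropy]
\textit{For a discrete process $\zeta$ of finite entropy, jointly stationary with the loop, let $\bar H(\zeta)\eq H(\zeta(0)|\zeta^{-1},\ru,\rw)$. The residual entropy is the increasing limit $\Hr\eq\lim_{j\to\infty}\bar H([\rx]_j)$, where $[\rx]_j$ is the process $([\rx(t)]_j)_{t\in\mathbb Z}$.}
\end{defn}
This is the Kolmogorov--Sinai entropy of the state relative to the inputs. It vanishes if the inputs determine the state. That is the case for a linear plant on $\mathbb R^n$ with no pole on the unit circle: two copies of $\rx$, conditionally independent given the inputs, differ by a stationary solution of $v(t+1)=Av(t)$, which must be zero.

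\begin{defn}[Dimension Profile]
\textit{For $\beta>0$, let $W_\beta\eq([\rx(-l)]_{\beta l})_{l\geq0}$. When the limit exists, put}
\begin{align}\label{eq:delta}
\delta(\beta)\eq\lim_{j\to\infty}\frac1jH\big([\rx(0)]_j\,\big|\,\F_0,W_\beta\big).
\end{align}
\end{defn}
This is R\'enyi's information dimension~\cite{renyi59} of the present state, for an observer who knows the disturbance, the past controls, and $\beta l$ binary digits of the state $l$ steps ago, for every $l$. Intuitively, such an observer is uncertain only along directions that expand faster than $2^\beta$ per step.

Besides the chain rule, we use two standard facts~\cite{pinske64}. Conditional mutual information is continuous when one of its two arguments increases to a limit. The conditional entropy of a variable of finite entropy is continuous when the conditioning increases to a limit.

\section{Information Identities and Inequalities}\label{sec:results}
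\subsection{Relationships Between Directed Information and Dimension}
Our main result requires nothing beyond A1--A3.

\begin{thm}\label{thm:main}
\textit{There are numbers $\gamma_i\in[0,d_i]$, $i=1,\ldots,r$, such that, for every $\beta>0$ that is not a Lyapunov exponent, the limit~\eqref{eq:delta} exists and equals $\sum_{i:\lambda_i>\beta}\gamma_i$. Moreover, $\Delta+\Hr=\sum_{i=1}^r\gamma_i\lambda_i$, and hence}
\begin{align}\label{eq:main}
\bar I(\rx\to\ru)=\bar I(\rw;\ru)+\sum_{i=1}^r\gamma_i\lambda_i-\Hr .
\end{align}
\textit{The two information rates are either both finite or both infinite.}
\end{thm}

The plant thus acts as a source of information. Along the directions with exponent $\lambda_i$, it brings $\lambda_i$ new digits of the state into view at each step, and each digit position holds $\gamma_i$ bits not known before. Each of these bits either passes through the feedback link or remains in the state as residual entropy.

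\begin{rem}
If the plant has no positive exponent, then $\bar I(\rx\to\ru)=\bar I(\rw;\ru)$ for every feedback law. If $\ru$ is constant, then~\eqref{eq:main} has the form~\eqref{eq:ly}, with information dimensions in place of the pointwise dimensions of~\cite{ledyou85}.
\end{rem}

\begin{rem}
The sum in~\eqref{eq:main} equals $\int_0^\infty\delta(\beta)\,d\beta$. Apply the theorem again, with $(\ru,\rw)$ as the disturbance and a constant control. This expresses $\Hr$ as the same integral with all controls in the conditioning. Subtracting,
\begin{align*}
\bar I(\rx\to\ru)=\bar I(\rw;\ru)+\int_0^\infty\lim_{j\to\infty}\frac1jI\big([\rx(0)]_j;\ru_0^\infty\,\big|\,\F_0,W_\beta\big)\,d\beta .
\end{align*}
\end{rem}

\begin{rem}
Fractional values of $\gamma_i$ occur even for linear plants. Take $\rx(t+1)=2\rx(t)-\ru(t)$ and $\ru(t)=\lfloor2\rx(t)\rfloor$, with a state in $[0,1)$ whose binary digits are i.i.d. Then $\lambda_1=1$, $\Hr=0$ and $\gamma_1=\bar I(\rx\to\ru)=H(\ru(0))$, which can be any number in $[0,1]$. This loop has no exogenous signal. In~\eqref{eq:dso}, all of its flow would be attributed to the initial state.
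\end{rem}

The next result relates the $\gamma_i$ to the posterior law of the state given the disturbance and the past controls alone. Let $\underline d$ and $\overline d$ be the lower and upper limits of $\frac1jH([\rx(0)]_j|\F_0)$ as $j\to\infty$.

\begin{thm}\label{thm:posterior}
\textit{It holds that}
\begin{align}\label{eq:posterior}
\sum_{i=1}^r\gamma_i\leq\underline d\leq\overline d\leq\sum_{i=1}^r\gamma_i+d_{r+1}+\frac{\Hr}{\mu}.
\end{align}
\end{thm}
In particular, if $\Hr=0$ and no exponent is zero, the posterior has information dimension $\sum_i\gamma_i$. If, in addition, $r=1$, then $\Delta$ is exactly $\lambda_1$ times this dimension.

\subsection{Loops in Which the State Has a Density}
We now give conditions under which the dimensions drop out of~\eqref{eq:main}. They do not ask for a density given $\F_0$, which by Theorem~\ref{thm:posterior} often cannot exist.

\begin{thm}\label{thm:density}
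\textit{Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\bar I(\rx\to\ru)<\infty$, and $\rx(0)$ has a conditional density given $\rg\eq(\ru^{-1},\rw_0^\infty)$;
\item[(ii)] $I(\ru(0);\rx^0,\ru^{-1})<\infty$, and $\rx(0)$ has a conditional density given $\rg\eq\rw_0^\infty$.
\end{itemize}
Then $\gamma_i=d_i$ for $i=1,\ldots,r$, so that}
\begin{align}\label{eq:density}
\bar I(\rx\to\ru)=\bar I(\rw;\ru)+\Lambda-\Hr .
\end{align}
\textit{Furthermore, $\frac1kI(\rx(0);\ru_0^{k-1}|\rg)\to\Lambda-\Hr$.}
\end{thm}
The last statement gives the growth rate of the stationary counterpart of the initial-state term in~\eqref{eq:dso}. For white disturbances, the density condition can be checked on the open-loop plant.

\begin{coro}\label{coro:noise}
\textit{Let $\rw$ be i.i.d., with $\rw_0^\infty$ independent of $(\rx^0,\ru^{-1})$. Suppose that, for some $k$, the state reached in $k$ steps from any fixed initial state under any fixed controls has a density. Then~\eqref{eq:density} holds for every feedback law satisfying A2 and A3.}
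\end{coro}

The next corollary concerns Bode's setting, in which a disturbance $\rz$ is added to the plant input. We write $\bar h(\rz)\eq h(\rz(0)|\rz^{-1})$ for the differential entropy rate.

\begin{coro}[Bode's Formula for Nonlinear Plants]\label{coro:bode}
\textit{Let $\rx(t+1)=f(\rx(t),\re(t))$, with scalar input $\re(t)=\rz(t)+\varphi(\rx^t,\re^{t-1})$ and $\varphi$ measurable. Assume A1, A2, $\mathrm E[\re(0)^2]<\infty$, $\bar h(\rz)>-\infty$ and $\rz(0)\leftrightarrow\rz^{-1}\leftrightarrow(\rx^0,\re^{-1})$. Then, with $\ru=\re$ and $\rw$ constant,}
\begin{align*}
\bar h(\re)-\bar h(\rz)=\sum\nolimits_{i}\gamma_i\lambda_i-\Hr .
\end{align*}
\textit{If $\rx(0)$ has a density, the right-hand side is $\Lambda-\Hr$. If, moreover, $\rz$ is Gaussian, the spectral densities satisfy}
\begin{align*}
\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\Phi_\re(\omega)}{\Phi_\rz(\omega)}\,d\omega\geq\Lambda-\Hr ,
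\end{align*}
\textit{with equality when $\re$ is Gaussian.}
\end{coro}

The last corollary treats a loop whose only discontinuous element is a quantizer with arbitrary measurable cells.

\begin{coro}[Entropy Formula Under Measurable Switching]\label{coro:switch}
\textit{Let $F(x)=f(x,\varphi(x))$, where $f$ satisfies A1 and $\varphi$ is measurable and takes countably many values. Let $\rho$ be an ergodic $F$-invariant probability measure with a finite logarithmic moment, under which $\varphi$ has finite entropy. Then the Kolmogorov--Sinai entropy of $(F,\rho)$ is $\sum_i\gamma_i\lambda_i$. It equals $\Lambda$ if $\rho$ has a density.}
\end{coro}
Earlier entropy formulas for piecewise smooth maps rely on control of the mass near the singular set~\cite{katstr86} or on an inducing scheme~\cite{alvmes21}; see also~\cite{nonsmooth26} for Pesin's formula for non-smooth maps. Here $F$ may be discontinuous everywhere. The entropy condition on $\varphi$ cannot be dropped. By Dye's theorem~\cite{dye59}, switching among the powers of an irrational rotation can produce an ergodic, Lebesgue-preserving map of positive entropy, although $\Lambda=0$.

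\section{Proofs}\label{sec:proofs}
We first build a quantizer fine enough for the plant to be nearly linear on its cells. We then measure how much a sample of the remote past says about the next output of the loop. The theorems follow by summing these informations over time.

\subsection{A Quantizer with Variable Resolution}
Fix $\eps\in(0,1)$ with $10\eps<\lambda_i-\lambda_{i+1}$ for $1\leq i\leq r+1$, and put
\begin{align*}
a_i\eq\lambda_i-2\eps,\qquad b_i\eq\lambda_{i+1}+3\eps,\qquad 0\leq i\leq r+1 .
\end{align*}
For $a_0=\infty$ we use the conventions $j/a_0=0$ and $a_0t=\infty$ for all $t\geq0$.

Lemma~\ref{lem:norms} (in the appendix) provides projections $\Pi^i_t$, norms $\|\cdot\|_t$ and comparison factors $\ell(t)$. Choose $\chi\in(0,1-2^{-\eps}]$ such that $2^{\lambda_i+\eps}+\chi\leq2^{\lambda_i+2\eps}$ and $2^{\lambda_i-\eps}-\chi\geq2^{\lambda_i-2\eps}$ for $1\leq i\leq r+2$. Let $c(t)$ be the least non-negative integer such that
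\begin{align}\label{eq:c}
\ell(t)\sqrt n\,2^{-c(t)}\leq1,\qquad \ell(t+1)L\big(\sqrt n\,2^{-c(t)}\big)^\alpha\leq\chi .
\end{align}
Then $c(t)=o(|t|)$ almost surely. For an integer $M$, define
\begin{align*}
m(t)\eq\max\Big\{M,\ \sup_{s\in\mathbb Z}\big(c(s)-|t-s|\big)\Big\},\qquad \xi(t)\eq[\rx(t)]_{m(t)} .
\end{align*}
The process $m$ is finite and stationary, and $|m(t+1)-m(t)|\leq1$. The cell $\xi(t)$ determines $m(t)$. It may depend on the future of the loop, and no step below assumes otherwise.

Given $\xi(t-1)$, $\ru(t-1)$ and $\rw(t-1)$, the Lipschitz bound in A1 confines $\xi(t)$ to a list of at most $C_0$ cells, where $C_0$ depends only on $n$ and $L$. The same is true for the process $[\rx]_j$, for any fixed $j$. Let $\nu(t)=0$ if $m(t)=M$, and otherwise let $\nu(t)\in\{1,\ldots,C_0\}$ be the position of $\xi(t)$ in its list. Put
\begin{align*}
\zeta(t)\eq\big([\rx(t)]_M,\nu(t)\big).
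\end{align*}
We fix $M\geq1/\eps$ so large that $\Pr\{m(0)>M\}\leq\eps$ and $H(\nu(0))\leq\eps$. On the torus we also require $L\sqrt n\,2^{-M}<1/2$, so that differences of nearby points are unambiguous.

The process $\zeta$ has finite entropy. From any time at which $\nu=0$, it determines all later values of $\xi$ recursively, given the inputs. By ergodicity such times occur arbitrarily far in the past, so
\begin{align}\label{eq:same}
\F_t\vee\sigma(\xi^t)=\F_t\vee\sigma(\zeta^t)\quad\text{up to null sets.}
\end{align}

Call a sequence $y_s^k$ \emph{compatible on} $[s,k]$ if $y(t)\in\xi(t)$ for $s\leq t\leq k$ and $y(t+1)=f(y(t),\ru(t),\rw(t))$ for $s\leq t<k$. The set of these sequences contains $\rx_s^k$ and is determined by $\F_k$ and $\xi_s^k$. Call a vector $v$ \emph{$i$-fast at time $t$} if $v\neq0$ and $\|v\|_t=\|\Pi_t^qv\|_t$ for some $q\leq i$. No vector is $0$-fast.

\begin{lem}\label{lem:cones}
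Almost surely, the following holds for the difference $v$ of any two sequences compatible on $[s,k]$, for $s\leq t\leq k$ and $0\leq i\leq r+1$.
\begin{itemize}
\item[(a)] If $v(t)$ is $i$-fast, then so are $v(t+1),\ldots,v(k)$, and $\|v(t)\|_t\leq2^{-a_i(k-t)}$.
\item[(b)] Otherwise, $\|v(t)\|_t\leq2^{(b_i-\eps)(t-s)}\|v(s)\|_s$.
\item[(c)] $\|v(t)\|_t\leq1$. If the two sequences share a cell of level $j$ at time $t$, then $\|v(t)\|_t\leq2^{m(t)-j}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Part (c) follows from the first inequality in~\eqref{eq:c}. The cell $\xi(t)$ is convex and contains $\rx(t)$, so A1 and the second inequality in~\eqref{eq:c} give
\begin{align}\label{eq:nearlinear}
\|v(t+1)-A_tv(t)\|_{t+1}\leq\chi\|v(t)\|_t .
\end{align}
Hence every component of $v(t+1)$ with index above $i$ has norm at most $2^{b_i-\eps}\|v(t)\|_t$. If $v(t)$ is $i$-fast, some component of $v(t+1)$ with index at most $i$ has norm at least $2^{a_i}\|v(t)\|_t$, which is larger. Iterating, and using $\|v(k)\|_k\leq1$, proves (a). If $v(t)$ is not $i$-fast, then by (a) no earlier $v(t')$ is. The norm at each of these times is then attained by a component with index above $i$, which proves (b).
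\end{IEEEproof}

Three counting facts turn these bounds into bounds on entropy.
\begin{itemize}
\item[C1.] Given $\xi(t)$, the variable $[\rx(t)]_j$ takes at most $2^{nj}$ values.
\item[C2.] A set of diameter at most $2^{-\sigma}$, with $\sigma\geq j$, meets at most $2^n$ cells of level $j$. If it meets more than one, all its points are within $2^{-\sigma}$ of $\Gamma_j$. Therefore the values of a conditioning that confine $\rx(t)$ to such a set contribute at most $p(j,\sigma)\leq n$ to the conditional entropy of $[\rx(t)]_j$.
\item[C3.] Let $1\leq i\leq r+1$. Suppose that every difference $v$ of points of a set $D$ with $\|v\|_0>2^{-j}$ is $i$-fast, is not $(i-1)$-fast, and has $\|v\|_0\leq2^{-\sigma}$. Then $D$ meets at most $3^n(1+2^{1+j-\sigma})^{d_i}$ cells of level $j$.
\end{itemize}
To verify C3, take a maximal subset of $D$ whose points are more than $2^{-j}$ apart in $\|\cdot\|_0$. The projection $\Pi_0^i$ maps it isometrically into a ball of radius $2^{-\sigma}$ in a normed space of dimension $d_i$. By comparing volumes, it has at most $(1+2^{1+j-\sigma})^{d_i}$ points. The Euclidean balls of radius $2^{-j}$ around them cover $D$, and each meets at most $3^n$ cells.

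We regard $(\ru(t),\xi(t+1))$ as the next output of the loop at time $t$. For any function $Y$ of $(\rx^t,\xi^t)$, define
\begin{align*}
K_t(Y)\eq I\big(Y;\ru(t),\xi(t+1)\,\big|\,\F_t,\xi(t)\big),\qquad K\eq K_0 .
\end{align*}
From now on $S\eq[\rx(0)]_j$, with $j$ an integer. Let $Y$ be a function of $(\rx^0,\xi^0)$ that includes $\xi(0)$, and let $Y_t\eq(Y,\xi_1^t)$. The chain rule gives, for $0\leq s\leq k$,
\begin{align}\label{eq:chain}
H(S|\F_s,Y_s)=\sum_{t=s}^{k-1}\big[K_t(S,Y_t)-K_t(Y_t)\big]+H(S|\F_k,Y_k).
\end{align}

\begin{lem}\label{lem:book}
\begin{itemize}
\item[(a)] $\Delta+\Hr\leq\log C_0$ and $K(\rx^0,\xi^0)\leq2\log C_0+1$.
\item[(b)] $K(\rx^0,\xi^0)-K(\xi^0)=\Delta+\bar H(\zeta)$, and $\bar H([\rx]_M)\leq\bar H(\zeta)\leq\Hr+\eps$.
\item[(c)] Let $\Hs\supset\F_0$ be a $\sigma$-algebra and $N'\eq N+\lceil\sqrt N\rceil$. As $j,N\to\infty$,
\begin{align*}
H(S|\Hs)\leq H(S|\Hs,\xi_{-N}^0)+H(\zeta_{-N'}^0|\Hs)+o(j).
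\end{align*}
\end{itemize}
\end{lem}
\begin{IEEEproof}
Lemma~\ref{lem:tele} (in the appendix), applied to $[\rx]_j$ and $(\F_t)$, gives
\begin{align*}
\bar H([\rx]_j)+I\big(([\rx(t)]_j)_{t\leq0};\ru(0)\,\big|\,\F_0\big)\leq\log C_0 .
\end{align*}
Letting $j\to\infty$ proves the first bound in (a).

Put $\X_t\eq\F_t\vee\sigma(\rx^t)$. By~\eqref{eq:plant}, $\X_1=\X_0\vee\sigma(\ru(0))$. The process $\nu$ is $\X_\infty$-measurable. Applying Lemma~\ref{lem:tele} to $\zeta$ with $(\F_t)$, and to $\nu$ with $(\X_t)$, we get
\begin{align*}
H(\zeta(1)|\zeta^0,\F_1)&=\bar H(\zeta)+I(\zeta^0;\ru(0)|\F_0),\\
H(\nu(1)|\nu^0,\X_1)&=I(\nu^0;\ru(0)|\X_0).
\end{align*}
The second quantity is at most $\eps$. By~\eqref{eq:same},
\begin{align*}
K(\rx^0,\xi^0)\leq I(\rx^0,\nu^0;\ru(0)|\F_0)+\log C_0\leq\Delta+\eps+\log C_0,
\end{align*}
which completes (a). Also by~\eqref{eq:same},
\begin{align*}
K(\rx^0,\xi^0)-K(\xi^0)
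&=I(\rx^0;\ru(0)|\F_0,\zeta^0)+H(\zeta(1)|\zeta^0,\F_1)-H(\nu(1)|\nu^0,\X_1)\\
&=I(\rx^0,\nu^0;\ru(0)|\F_0)+\bar H(\zeta)-I(\nu^0;\ru(0)|\X_0)\\
&=\Delta+\bar H(\zeta).
\end{align*}
The bounds on $\bar H(\zeta)$ follow from $H(\nu(0))\leq\eps$. This proves (b).

For (c), the chain rule bounds the last term by $I(S;\xi_{-N}^0|\Hs,\zeta_{-N'}^0)$. The conditioning determines $\xi_{-N}^0$ unless $\nu$ has no zero in $[-N',-N]$. The probability of that event tends to zero, and $S$ takes at most $2^{nj}$ values given $\zeta(0)$.
\end{IEEEproof}

\subsection{Information Carried by the Remote Past}
For $0\leq i\leq r$, define
\begin{align}\label{eq:kappa}
R_T^i\eq\big([\rx(-T)]_{b_iT},\,\xi_{-T}^0\big),\qquad \kappa_i\eq\liminf_{T\to\infty}K(R_T^i).
\end{align}
Clearly $\kappa_0\geq\cdots\geq\kappa_r$. In $R_T^i$, the ratio of resolution to age is just above $\lambda_{i+1}$. The next lemma shows that old samples with ratios almost as large as $\lambda_i$ do essentially no better.

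\begin{lem}\label{lem:key}
Let $0\leq i\leq r$. Let $\mathcal Z$ be a set of pairs $(t,j)$ of non-negative integers with $j\leq a_it$, and let $Z\eq([\rx(-t)]_j)_{(t,j)\in\mathcal Z}$. Then
\begin{align*}
K(Z,\xi^0)\leq\kappa_i+\sum_{(t,j)\in\mathcal Z}p(j,a_it).
\end{align*}
\end{lem}
\begin{IEEEproof}
By continuity, we may take $\mathcal Z$ finite and replace $\xi^0$ by $\xi_{-N}^0$. For large $T$,
\begin{align}\label{eq:keystep}
K(Z,\xi_{-N}^0)\leq K(Z,R_T^i)\leq K(R_T^i)+\sum_{(t,j)\in\mathcal Z}H\big([\rx(-t)]_j\,\big|\,\F_0,R_T^i\big).
\end{align}
The event $\{m(-T)\leq\eps T/2\}$ is determined by $R_T^i$. On this event, apply Lemma~\ref{lem:cones} to two sequences compatible on $[-T,0]$ that start in $[\rx(-T)]_{b_iT}$. If their difference at time $-t$ is $i$-fast, its norm is at most $2^{-a_it}$. If not, its norm is at most
\begin{align*}
2^{(b_i-\eps)(T-t)+m(-T)-\lfloor b_iT\rfloor}\leq2^{1-\eps T/2}.
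\end{align*}
By C1 and C2, the term of~\eqref{eq:keystep} indexed by $(t,j)$ is therefore at most
\begin{align*}
p\big(j,\min\{a_it,\eps T/2-1\}\big)+nj\Pr\{m(0)>\eps T/2\}.
\end{align*}
This tends to $p(j,a_it)$ as $T\to\infty$. Taking the lower limit in~\eqref{eq:keystep} completes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:ends}
$\kappa_0=K(\rx^0,\xi^0)$ and $0\leq\kappa_r-K(\xi^0)\leq3n\eps$.
\end{lem}
\begin{IEEEproof}
Lemma~\ref{lem:key} with $i=0$ and all pairs $(t,j)$ gives $K(\rx^0,\xi^0)\leq\kappa_0$. The reverse inequality is immediate. With $i=r$ and $\mathcal Z$ empty, it gives $K(\xi^0)\leq\kappa_r$.

Now use~\eqref{eq:chain} with $Y=\xi^0$, $s=0$ and $k=\lfloor j/b_r\rfloor$. For $t<k$, the pair $(S,\xi^t)$, shifted back by $t$ steps, determines $R_t^r$. By C1,
\begin{align*}
nj\geq\sum\nolimits_{t<k}\big[K(R_t^r)-K(\xi^0)\big].
\end{align*}
Dividing by $k$ and letting $j\to\infty$ gives $\kappa_r-K(\xi^0)\leq nb_r=3n\eps$.
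\end{IEEEproof}

Define $\gamma_i^\eps\eq(\kappa_{i-1}-\kappa_i)/\lambda_i\geq0$ for $1\leq i\leq r$. Since $M\geq1/\eps$, Lemmas~\ref{lem:book}(b) and~\ref{lem:ends} imply that
\begin{align}\label{eq:total}
\sum_{i=1}^r\gamma_i^\eps\lambda_i=\kappa_0-\kappa_r\longrightarrow\Delta+\Hr\qquad\text{as }\eps\to0 .
\end{align}

\subsection{Proofs of the Theorems and Corollaries}
Below, the constants in $O(\eps)$ depend only on $n$, $L$, $\beta$, $\mu$ and the exponents. Terms $o(1)$ and $o(j)$ refer to $j\to\infty$ with $\eps$ fixed.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $0\leq i\leq r$ and $\beta\in(\lambda_{i+1},\lambda_i)$, and put $\beta'\eq(\beta+\lambda_{i+1})/2$. Let $\eps$ be so small that $b_i\leq\beta'$ and $a_i>\beta$. Set
\begin{align*}
k\eq\lceil j/a_i\rceil,\qquad N\eq\lceil3j/(\beta-\beta')\rceil,\qquad Y\eq(W_\beta,\xi_{-N}^0).
\end{align*}
For large $j$,
\begin{align}\label{eq:N}
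\lfloor\beta N\rfloor\geq b_i(N+k)+j .
\end{align}
We evaluate each term of~\eqref{eq:chain}.

\emph{Step 1: the final term.} The event $G\eq\{m(-N)\leq\eps N\}$ is determined by $Y$, and its probability tends to one. On $G$, consider two sequences compatible on $[-N,0]$ that start in $[\rx(-N)]_{\beta N}$. By Lemma~\ref{lem:cones}(b), (c) and~\eqref{eq:N}, their difference satisfies
\begin{align}\label{eq:slow}
\|v(0)\|_0\leq2^{-j}\quad\text{unless $v(0)$ is $i$-fast.}
\end{align}
If the sequences are compatible up to time $k$, Lemma~\ref{lem:cones}(a) gives the same bound in the $i$-fast case. By C1 and C2, $H(S|\F_k,Y_k)=o(j)$.

\emph{Step 2: the summands.} If $i=0$, then $k=0$ and there are none. Let $i\geq1$. By~\eqref{eq:kappa}, there is a non-increasing sequence $\eta(t)\to0$ such that $K(R_t^q)\geq\kappa_q-\eta(t)$ for all $q$ and $t$. Also put
\begin{align*}
\eta'(t)\eq\sum\nolimits_{l\geq0}p\big(\lfloor\beta l\rfloor,a_i(t+l)\big).
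\end{align*}
Since $a_i>\beta$,~\eqref{eq:generic} shows that $\eta'(0)<\infty$. By dominated convergence, $\eta'(t)\to0$.

Let $0\leq t<k$, and shift time back by $t$ steps. Then $W_\beta$ consists of the samples indexed by the pairs $(t+l,\lfloor\beta l\rfloor)$. By~\eqref{eq:N}, $Y_t$ determines $R^i_{N+t}$. This gives the lower bound, and Lemma~\ref{lem:key} the upper bound, in
\begin{align}\label{eq:without}
\kappa_i-\eta(t)\leq K_t(Y_t)\leq\kappa_i+\eta'(t).
\end{align}

Next, let $0\leq q<i$ and $j/(a_q-\eps)\leq t\leq j/b_q$. After the same shift, $S$ is the sample indexed by $(t,j)$, and $(S,Y_t)$ determines $R_t^q$. Applying Lemma~\ref{lem:key} with index $q$, we get
\begin{align}\label{eq:with}
\kappa_q-\eta(t)\leq K_t(S,Y_t)\leq\kappa_q+\eta'(t)+p(j,a_qt).
\end{align}
By~\eqref{eq:generic}, the last term is $o(1)$ uniformly over these $t$.

The range of $t$ belonging to $q$ has $j(1/\lambda_{q+1}-1/\lambda_q+O(\eps)+o(1))$ elements. Only $j(O(\eps)+o(1))$ values of $t<k$ belong to no such range, and by Lemma~\ref{lem:book}(a) each contributes at most $2\log C_0+1$. Therefore~\eqref{eq:chain}, with $s=0$, yields
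\begin{align}
\frac1jH(S|\F_0,Y)&=\sum_{q=0}^{i-1}(\kappa_q-\kappa_i)\Big(\frac1{\lambda_{q+1}}-\frac1{\lambda_q}\Big)+O(\eps)+o(1)\nonumber\\
&=\sum_{q=1}^i\gamma_q^\eps+O(\eps)+o(1),\label{eq:sum}
\end{align}
where the second line follows by summation by parts.

\emph{Step 3: removing the quantizer.} The variable $W_\beta$ determines $[\rx(-l)]_M$ for all $l\geq M/\beta$. Hence $H(\zeta_{-N'}^0|\F_0,W_\beta)\leq\eps N'+o(j)$. By Lemma~\ref{lem:book}(c), the estimate~\eqref{eq:sum} remains true with $W_\beta$ in place of $Y$.

Its left-hand side then no longer depends on $\eps$. Letting $j\to\infty$ and then $\eps\to0$, we find that $\delta(\beta)$ exists and equals $\lim_{\eps\to0}\sum_{q\leq i}\gamma_q^\eps$. As $i$ was arbitrary, each $\gamma_i\eq\lim_{\eps\to0}\gamma_i^\eps\geq0$ exists. Now~\eqref{eq:total} gives $\Delta+\Hr=\sum_i\gamma_i\lambda_i$, and~\eqref{eq:main} follows from~\eqref{eq:Delta}.

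\emph{Step 4: the bound $\gamma_i\leq d_i$.} Let $i\geq1$, and use~\eqref{eq:chain} with $s\eq\lceil j/a_{i-1}\rceil$. Only the range belonging to $q=i-1$ remains, so
\begin{align}\label{eq:tail}
\frac1jH(S|\F_s,Y_s)=\gamma_i^\eps\Big(1-\frac{\lambda_i}{\lambda_{i-1}}\Big)+O(\eps)+o(1).
\end{align}
On $G$, let $D$ be the set of values at time $0$ of the sequences compatible on $[-N,s]$ that start in $[\rx(-N)]_{\beta N}$. Let $v$ be a difference of points of $D$ with $\|v\|_0>2^{-j}$. By~\eqref{eq:slow}, $v$ is $i$-fast. By Lemma~\ref{lem:cones}(a), it is not $(i-1)$-fast, and $\|v\|_0\leq2^{-a_is}$. Thus C1 and C3 give
\begin{align*}
H(S|\F_s,Y_s)\leq d_i(j-a_is)+o(j)=j\Big[d_i\Big(1-\frac{\lambda_i}{\lambda_{i-1}}\Big)+O(\eps)+o(1)\Big].
\end{align*}
Comparison with~\eqref{eq:tail} shows that $\gamma_i^\eps\leq d_i+O(\eps)$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:posterior}]
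Conditioning reduces entropy, so $\underline d\geq\delta(\beta)$. Taking $\beta$ small gives the lower bound.

For the upper bound, use~\eqref{eq:chain} with $s=0$, $k\eq\lceil j/a_r\rceil$, $N\eq\lceil j/(\mu-2\eps)\rceil$ and $Y\eq\xi_{-N}^0$. Consider two sequences compatible on $[-N,k]$ with $\|v(0)\|_0>2^{-j}$. By Lemma~\ref{lem:cones}, $v(0)$ is $(r+1)$-fast, is not $r$-fast, and has norm at most 1. By C3,
\begin{align*}
H(S|\F_k,Y_k)\leq d_{r+1}j+o(j).
\end{align*}
By continuity and Lemma~\ref{lem:ends}, $K_t(Y_t)\geq K(\xi_{-N}^0)\geq\kappa_r-3n\eps-o(1)$. On the range of $t$ belonging to $q<r$, Lemma~\ref{lem:key} gives $K_t(S,Y_t)\leq\kappa_q+o(1)$. Summing as in~\eqref{eq:sum},
\begin{align*}
\frac1jH(S|\F_0,\xi_{-N}^0)\leq\sum_{i=1}^r\gamma_i^\eps+d_{r+1}+O(\eps)+o(1).
\end{align*}
Finally, Lemmas~\ref{lem:tele} and~\ref{lem:book}(b) give $H(\zeta_{-N'}^0|\F_0)\leq N(\Hr+\eps)+o(j)$. Apply Lemma~\ref{lem:book}(c) with $\Hs=\F_0$, and let $j\to\infty$ and then $\eps\to0$.
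\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:density}]
Put $J_k\eq I(\rx(0);\ru_0^{k-1}|\rg)$. We show that
\begin{align}\label{eq:sandwich}
\Lambda-\Hr\leq\liminf_k J_k/k\leq\limsup_k J_k/k\leq\Delta .
\end{align}
By Theorem~\ref{thm:main}, $\Delta=\sum_i\gamma_i\lambda_i-\Hr$ with $\gamma_i\leq d_i$, so all the claims follow from~\eqref{eq:sandwich}.

\emph{Upper bound.} Let $U$ be $\ru^{-1}$ in case (i) and a constant in case (ii). By the chain rule and stationarity, $J_k$ is at most the sum, over $0\leq t<k$, of
\begin{align*}
I(\ru(0);\X_0|U,\ru_{-t}^{-1},\rw_{-t}^\infty)=I(\ru(0);\X_0|U)-I(\ru(0);\ru_{-t}^{-1},\rw_{-t}^\infty|U).
\end{align*}
The first term on the right is finite, by A3 and the hypothesis. The second increases to $I(\ru(0);\F_0|U)$. The difference therefore tends to $\Delta$.

\emph{A volume estimate.} The lower bound in~\eqref{eq:sandwich} is trivial if $r=0$, so let $r\geq1$. Let $D_k$ be the set of starting points of the sequences compatible on $[0,k]$. We claim that
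\begin{align}\label{eq:volume}
\operatorname{vol}(D_k)\leq C\,2^{-k(\Lambda-2n\eps)},
\end{align}
where $C$ depends only on $n$.

Let $P_t\eq\Pi_t^1+\cdots+\Pi_t^r$, with range $E_t$. Let $\operatorname{vol}_t$ be Lebesgue outer measure on $E_t$, scaled so that the unit ball of $\|\cdot\|_t$ has measure one. It is a multiple of the Hausdorff measure of that norm. Consider the compatible sequences $y$ that start in a given translate of $E_0$, and let $\Sigma_t$ be the set of the corresponding points $P_t(y(t)-\rx(t))$.

The difference $v$ of two distinct such sequences is $r$-fast at time $0$, hence at all times. So $\|v(t)\|_t=\|P_tv(t)\|_t>0$. Since $A_t$ expands $E_t$, inequality~\eqref{eq:nearlinear} gives
\begin{align*}
\|A_t^{-1}P_{t+1}v(t+1)\|_t\geq(1-\chi)\|P_tv(t)\|_t\geq2^{-\eps}\|P_tv(t)\|_t ,
\end{align*}
where $A_t^{-1}$ denotes the inverse of $A_t:E_t\to E_{t+1}$. Thus $\Sigma_t$ is a $2^\eps$-Lipschitz image of $A_t^{-1}\Sigma_{t+1}$. Moreover, the image under $A_t$ of the unit ball of $E_t$ contains a product of balls of radii $2^{\lambda_i-\eps}$ and dimensions $d_i$. These two facts give
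\begin{align*}
\operatorname{vol}_t(\Sigma_t)\leq2^{2n\eps-\Lambda}\operatorname{vol}_{t+1}(\Sigma_{t+1}).
\end{align*}
Also $\operatorname{vol}_k(\Sigma_k)\leq1$, by Lemma~\ref{lem:cones}(c). Since $|v|\leq\|v\|_0$, Euclidean measure on $E_0$ is at most a dimensional constant times $\operatorname{vol}_0$. As $D_k$ has diameter at most one, Fubini's theorem proves~\eqref{eq:volume}.

\emph{Lower bound.} Let $\pi_\rg$ be the conditional density of $\rx(0)$. For $B>0$, define
\begin{align*}
G\eq\{\pi_\rg(\rx(0))\leq B,\ m(0)=M\},\qquad V\eq(1_G,\zeta_0^k).
\end{align*}
On $G$, the triple $(\rg,\ru_0^{k-1},V)$ determines the set $D_k\cap\{\pi_\rg\leq B\}$. This set contains $\rx(0)$, and its $\pi_\rg$-measure is at most $B\operatorname{vol}(D_k)$. A law carried by a set of $\pi_\rg$-measure $\theta$ has divergence at least $-\log\theta$ from $\pi_\rg$. Hence
\begin{align*}
\Pr\{G\}\big[k(\Lambda-2n\eps)-\log(BC)\big]
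&\leq I(\rx(0);\ru_0^{k-1},V|\rg)\\
&\leq J_k+1+H(\zeta_0^k|\ru_0^{k-1},\rw_0^{k-1}).
\end{align*}
By stationarity, the last term equals $\sum_{t=0}^kH(\zeta(0)|\zeta_{-t}^{-1},\ru_{-t}^{k-1-t},\rw_{-t}^{k-1-t})$, which is $k\bar H(\zeta)+o(k)$. Therefore
\begin{align*}
\liminf_kJ_k/k\geq\Pr\{G\}(\Lambda-2n\eps)-\Hr-\eps .
\end{align*}
As $B\to\infty$, $\Pr\{G\}\to\Pr\{m(0)=M\}\geq1-\eps$. Letting $\eps\to0$ proves~\eqref{eq:sandwich}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro:noise}]
If $\bar I(\rx\to\ru)=\infty$, both sides of~\eqref{eq:density} are infinite by Theorem~\ref{thm:main}. Otherwise, by A3,
\begin{align*}
I(\rw_0^{k-1};\ru_0^{k-1}|\rx^0,\ru^{-1})\leq\sum_{t=0}^{k-1}I(\rx^t,\rw;\ru(t)|\ru^{t-1})=k\bar I(\rx\to\ru)<\infty .
\end{align*}
So the law of $\rw_0^{k-1}$ given $(\rx^0,\ru^{k-1})$ is absolutely continuous with respect to its unconditional law. It follows that $\rx(k)$ has a density given $(\rx^0,\ru^{k-1})$, and hence given $\ru^{k-1}$. Since $\rw_k^\infty$ is independent of $(\rx(k),\ru^{k-1})$, condition (i) of Theorem~\ref{thm:density} holds.
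\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro:bode}]
Assumption A3 is trivial here. The pair $(\rx^0,\re^{-1})$ determines $\rz^{-1}$ and $\re(0)-\rz(0)$, so the Markov chain gives $h(\re(0)|\rx^0,\re^{-1})=\bar h(\rz)$. Consequently,
\begin{align*}
\bar I(\rx\to\re)=\bar h(\re)-\bar h(\rz),\qquad I(\re(0);\rx^0,\re^{-1})=h(\re(0))-\bar h(\rz)<\infty .
\end{align*}
The two identities follow from Theorems~\ref{thm:main} and~\ref{thm:density}(ii). By the Kolmogorov--Szeg\H{o} formula, $\bar h(\re)\leq\frac1{4\pi}\int_{-\pi}^\pi\log(2\pi e\,\Phi_\re(\omega))\,d\omega$, with equality for Gaussian processes. This gives the last statement.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro:switch}]
Let $\rx$ be the two-sided stationary process with marginal $\rho$ and $\rx(t+1)=F(\rx(t))$. It is ergodic. Put $\ru(t)=\varphi(\rx(t))$ and take $\rw$ constant. Then $\Delta=H(\ru(0)|\ru^{-1})$, which is the entropy of the process $\ru$ because $H(\ru(0))<\infty$. The entropy of a system is that of a factor plus the entropy relative to the factor. Hence $(F,\rho)$ has entropy $\Delta+\Hr$. Now apply Theorems~\ref{thm:main} and~\ref{thm:density}(ii).
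\end{IEEEproof}

\section{Potential Applications}\label{sec:apps}
One application is to disturbance rejection over a communication link. Let $\ru(t)$ consist of the output of a memoryless channel of capacity $C$, together with a control action computed from the outputs received so far. Then $\bar I(\rx\to\ru)\leq C$. Under the hypotheses of Corollary~\ref{coro:noise},
\begin{align*}
\bar I(\rw;\ru)\leq C-\Lambda+\Hr ,
\end{align*}
with equality exactly when $\bar I(\rx\to\ru)=C$. This is a nonlinear form of~\eqref{eq:md} in which the only slack is unused capacity.

Another application is to the filtering of chaotic systems, where $\ru$ is a measurement that $f$ ignores and $\rw$ is constant. A working principle of data assimilation is that the uncertainty concentrates on the unstable and neutral directions~\cite{treubo04}. For Kalman filters of linear systems this was proved in~\cite{gurgru17}. Suppose that the stationary state has a density and the sensor is memoryless, with $I(\rx(0);\ru(0))<\infty$. Write $d_{\mathrm u}\eq d_1+\cdots+d_r$. By Theorems~\ref{thm:posterior} and~\ref{thm:density}(ii), the exact nonlinear filter satisfies
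\begin{align*}
d_{\mathrm u}\leq\underline d\leq\overline d\leq d_{\mathrm u}+d_{r+1}+\Hr/\mu .
\end{align*}
In terms of information dimension, the principle therefore holds when the measurement record leaves no residual entropy. Otherwise, $\Hr/\mu$ bounds the extent to which it can fail.

\section{Conclusions}\label{sec:concl}
For stationary ergodic loops satisfying A1--A3, we have evaluated the part of the directed information that does not come from the disturbance. It equals the sum of the positive Lyapunov exponents of the plant, weighted by partial information dimensions, less the residual entropy of the state. Under density and finiteness conditions, the weights are the multiplicities. The smoothness of the plant is used, while the feedback law need only be causal and measurable.

The results assume a stationary regime and do not say when one exists. They concern dimensions defined through average entropy. We have not shown that the corresponding pointwise dimensions exist, nor that $\gamma_i=d_i$ for all $i$ forces absolute continuity along unstable manifolds, as it does without feedback~\cite{ledyou85}.

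\section{Appendix}
The first lemma is a stationary form of the conservation identity of Massey and Massey~\cite{masmas05}.

\begin{lem}\label{lem:tele}
Let $(\Hs_t)$ be an increasing family of $\sigma$-algebras, each the time shift of the preceding one, and let $\Hs_\infty$ be the $\sigma$-algebra they generate. Let $\zeta$ be a discrete process, stationary under the same shift, with $H(\zeta(0))<\infty$. Then $\frac1kH(\zeta_{-k}^0|\Hs_0)\to H(\zeta(0)|\zeta^{-1},\Hs_\infty)$, and
\begin{align*}
H(\zeta(1)|\zeta^0,\Hs_1)=H(\zeta(0)|\zeta^{-1},\Hs_\infty)+I(\zeta^0;\Hs_1|\Hs_0).
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $\psi_k\eq H(\zeta_{-k}^0|\Hs_0)$. By stationarity, $\psi_k=\sum_{l=0}^kH(\zeta(0)|\zeta_{-l}^{-1},\Hs_{k-l})$. The summands are bounded, and they converge to $H(\zeta(0)|\zeta^{-1},\Hs_\infty)$ when $l$ and $k-l$ both grow. This proves the first claim. Next,
\begin{align*}
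\psi_{k+1}-\psi_k=H(\zeta_{-k}^1|\Hs_1)-H(\zeta_{-k}^0|\Hs_0)=H(\zeta(1)|\zeta_{-k}^0,\Hs_1)-I(\zeta_{-k}^0;\Hs_1|\Hs_0).
\end{align*}
Both terms on the right are monotone in $k$. The limit of their difference must equal that of $\psi_k/k$, which proves the second claim.
\end{IEEEproof}

The second lemma is the standard construction of Lyapunov norms. We include it because the matrices $A_t$ may be singular.

\begin{lem}\label{lem:norms}
For every $\eps\in(0,1)$ there are complementary projections $\Pi_t^1,\ldots,\Pi_t^{r+2}$ of $\mathbb R^n$, norms $\|\cdot\|_t$ and numbers $\ell(t)\geq1$, all stationary functions of $(\rx,\ru,\rw)$, with the following properties almost surely.
\begin{itemize}
\item[(a)] $\Pi_{t+1}^iA_t=A_t\Pi_t^i$ for all $i$, and $\Pi_t^i$ has rank $d_i$ for $i\leq r+1$.
\item[(b)] $\|v\|_t=\max_i\|\Pi_t^iv\|_t$ and $|v|\leq\|v\|_t\leq\ell(t)|v|$, with $\log\ell(t)=o(|t|)$.
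\item[(c)] For $v$ in the range of $\Pi_t^i$, $\|A_tv\|_{t+1}\leq2^{\lambda_i+\eps}\|v\|_t$. If $i\leq r+1$, also $\|A_tv\|_{t+1}\geq2^{\lambda_i-\eps}\|v\|_t$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
We use the following form of Oseledets' theorem~\cite[Theorem~4.1]{frollo10}. For a two-sided stationary ergodic sequence of bounded, possibly singular matrices, $\mathbb R^n$ has a stationary splitting with one subspace per exponent, of dimension equal to its multiplicity. The matrix $A_t$ maps each subspace into its successor, and onto it if the exponent is finite. Every non-zero vector of a subspace grows forward in time at exactly that exponent.

We merge the subspaces with negative exponents into the one with index $r+2$. This gives (a). On a subspace with a finite exponent, $\log|\det A_t|$ is bounded above and has a finite time average, so it is integrable. The inverse of the restricted matrix is then log-integrable. By the two-sided Oseledets theorem~\cite{arnold98}, the same exponent governs backward time.

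Write $A_t^{(l)}$ for the transition matrix from time $t$ to time $t+l$. For $v$ in the range of $\Pi_t^i$, define
\begin{align*}
\|v\|_t\eq(r+2)\sum\nolimits_l2^{-l\lambda_i-\eps|l|}\,|A_t^{(l)}v|,
\end{align*}
where $l$ runs over $\mathbb Z$ if $i\leq r+1$, and over $l\geq0$ if $i=r+2$. The series converge, and a shift of the index proves (c). Extend the norm to $\mathbb R^n$ by the maximum in (b). Then $|v|\leq\|v\|_t$. Put $\ell(t)\eq\max_{|v|=1}\|v\|_t$.

It remains to bound the growth of $\ell$. Let $|v|=1$. For $i\leq r+1$, (a) and (c) give $\|\Pi_t^iv\|_t\leq2L\ell(t+1)$. For the last component,
\begin{align*}
\|\Pi_t^{r+2}v\|_t\leq(r+2)\Big(1+\sum\nolimits_{i\leq r+1}|\Pi_t^iv|\Big)+2^\mu L\ell(t+1).
\end{align*}
Hence $\ell(t)/\ell(t+1)$ is bounded by a constant, and the increments of $\log\ell$ are bounded below. By the ergodic theorem, $t^{-1}\log\ell(t)$ has an almost sure limit, possibly infinite, as $t\to\pm\infty$. By stationarity it tends to zero in probability. The limit is therefore zero.
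\end{IEEEproof}

\end{document}
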